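# A SHORT PROOF OF THE TWO-REGION STRUCTURE OF OPTIMAL LOAD SHEDDING IN A LOSSLESS POWER GRID

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a lossless power grid with fixed voltages in which some load must be shed. A theorem of Pinar, Meza, Donde, and Lesieutre says that an optimal shedding splits the grid into a region where only generation is reduced and a region where only consumption is reduced. Unless the regions are disconnected from each other, some line runs at full capacity from the first to the second. We give a short proof that uses only the monotonicity of the sine and one minimization over a box. It needs no Lagrange multipliers, constraint qualification, auxiliary network, or Jacobian, and it applies to every local optimum with positive shedding. We also derive the one-sided approximation of vulnerability analysis by network inhibition. A seven-bus example shows that the multipliers used in the original argument need not exist, even at a global optimum.

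**Key words.** load shedding, electric power flow, network vulnerability, network inhibition, nonlinear networks, maximum principle

**AMS subject classifications.** 90C30, 90C35, 90C46, 90C90

## 1. Introduction

When a few transmission lines fail, a power grid may be unable to deliver all the power that its generators offer. The operator must then reduce both generation and consumption, and the smallest sufficient reduction measures the severity of the failure. Vulnerability analysis asks for the fewest lines whose loss reaches a given severity. This is a bilevel problem, and its inner level, the load shedding problem, is nonconvex.

For lossless grids with fixed voltages, Pinar, Meza, Donde, and Lesieutre [12] found that the inner problem has a combinatorial structure. An optimal solution with positive shedding divides the buses into a generation-rich region, where all loads are served, and a load-rich region, where all generators keep their output. If the regions are still connected, at least one line carries its full capacity from the first to the second. This is the basis for their approximation of vulnerability analysis by network inhibition. The result is stated in prose in [12, sections 1, 5.1, and 5.2], and we state it formally as Theorem 3.1 and Corollary 4.1.

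The original proof reads the regions from the signs of Karush–Kuhn–Tucker (KKT) multipliers. To obtain multipliers, it attaches two auxiliary buses to every bus and penalizes shedding at them. It then verifies the Mangasarian–Fromovitz constraint qualification for the enlarged system by a three-step construction based on the power flow Jacobian.

In this article, we work directly with the phase angles. Either a saturated line already gives the required partition, or there is room to raise the angles of the curtailed generators while holding those of the curtailed loads. In the second case, we let the other angles settle. More power is then delivered unless the two groups are disconnected from each other. Besides being shorter, this argument shows that the generation-rich region does have more generation than load. It also covers optima at which no multipliers exist, and we show that such optima occur.

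We know of no other proof of the structure theorem. Related work on vulnerability, such as that of Bienstock and Verma [3] and Lin [9], concentrates on models and algorithms. The tools we use are classical. The alternative between augmenting a flow and exhibiting a cut is that of Ford and Fulkerson [7]. Solving a monotone network by minimizing an energy, and comparing potentials by a maximum principle, belong to the theory of Duffin [6] and Birkhoff and Diaz [4]. The cosine energy is standard in power systems; see Bergen and Hill [2], and see Bent, Bienstock, and Chertkov [1] and Chertkov [5] for related convex formulations. Misra, Vuffray, and Chertkov [10, 13] applied energy functions and monotonicity to throughput problems with bounds on node potentials. Hauswirth et al. [8] noted that multipliers can fail to exist in AC optimal power flow and proved that they exist generically. Our contribution is the case distinction and the choice of box that make the classical tools yield the theorem of [12].

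Section 2 sets up the model, and section 3 contains the entire proof of the structure theorem. Section 4 gives the reduction to network inhibition. Section 5, on which nothing earlier depends, compares our argument with the KKT analysis. Section 6 concludes.

## 2. Problem formulation

### 2.1. Power system model

Let $V$ be a finite set of buses with nominal injections $P_i$. Bus $i$ is a *generator* if $P_i>0$ and a *load* if $P_i\le 0$. We write $P(X)=\sum_{i\in X}P_i$. The system is lossless, so $P(V)=0$.

Fix a set $C$ of removed lines. From now on, a *line* means a line still in service. Let $b_{ij}=b_{ji}>0$ be the admittance of the line between $i$ and $j$, with parallel lines merged, and let $b_{ij}=0$ if there is no such line. The network need not be connected. Phase angles $\theta\in\mathbb R^V$ produce the injections

$$p_i(\theta)=\sum_j b_{ij}\sin(\theta_i-\theta_j).$$

We call $\theta$ *stable* if $|\theta_i-\theta_j|\le\pi/2$ on every line. A line is *saturated from $i$ to $j$* if $\theta_i-\theta_j=\pi/2$, so that it carries its full capacity $b_{ij}$ in that direction. Since flows inside a set $X\subseteq V$ cancel, the net flow out of $X$ is

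$$T(X)=\sum_{i\in X,\;j\notin X}b_{ij}\sin(\theta_i-\theta_j)=\sum_{i\in X}p_i(\theta). \tag{2.1}$$

### 2.2. Load shedding and vulnerability

The load shedding problem is

$$
\begin{aligned}
\min_\theta\quad & s(\theta)=\sum_{i:\,P_i>0}\bigl(P_i-p_i(\theta)\bigr)\\
\text{s.t.}\quad & 0\le p_i(\theta)\le P_i \quad\text{for each generator } i,\\
& P_i\le p_i(\theta)\le 0 \quad\text{for each load } i,\\
& \theta \text{ is stable}.
\end{aligned}
\tag{2.2}
$$

This is problem (3.3)–(3.7) of [12] with the variable $Z=p(\theta)-P$ eliminated. As in the formulation analyzed there, [12, (4.27) and (4.32)], angle limits apply to lines in service.

The point $\theta=0$ is feasible, and fixing one angle in each connected component makes the feasible set compact. Hence the minimum is attained, and we denote it by $\sigma(C)$. Given a severity $S>0$, the vulnerability analysis problem is

$$\min\ |C|\quad\text{s.t.}\quad \sigma(C)\ge S. \tag{2.3}$$

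## 3. Structure of an optimal solution

The following theorem applies, in particular, at every feasible solution of the bilevel problem (2.3).

**Theorem 3.1.** *Let $\theta$ be a local minimizer of (2.2) with $s(\theta)>0$. Then $V$ can be partitioned into $V_1$ and $V_2$ so that the following hold.*

(a) *Every load in $V_1$ and every generator in $V_2$ has $p_i(\theta)=P_i$.*

(b) *Either no line joins $V_1$ and $V_2$, or some line is saturated from a bus of $V_1$ to a bus of $V_2$.*

(c) *$s(\theta)=P(V_1)-T(V_1)$ and $T(V_1)\ge0$. In particular, $P(V_1)=-P(V_2)\ge s(\theta)>0$.*

*Proof.* Let

$$U=\{i: p_i(\theta)<P_i\},\qquad W=\{i: p_i(\theta)>P_i\}.$$

By feasibility, $U$ is the set of curtailed generators and $W$ is the set of curtailed loads. Statement (a) says that $U\subseteq V_1$ and $W\subseteq V_2$. For any such partition, (2.1) gives

$$P(V_1)-T(V_1)=\sum_{i\in U}\bigl(P_i-p_i(\theta)\bigr)=s(\theta).$$

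So we need a set $V_1$ that contains $U$, avoids $W$, satisfies (b), and has $T(V_1)\ge0$.

*Case 1: some line is saturated from a bus $i\notin W$ to a bus $j\notin U$.* Put

$$H=\{k:\theta_k\ge\theta_i\},\qquad V_1=(H\cup U)\setminus W.$$

Then $i\in V_1$ and $j\notin V_1$, which gives (b). Every line leaving $H$ carries power outward, so $T(H)\ge0$. By (2.1), adding generators to a set or deleting loads from it cannot decrease $T$. Hence $T(V_1)\ge0$.

*Case 2: every saturated line starts in $W$ or ends in $U$.* For a small $\varepsilon>0$, consider the box

$$B=\{h\in[0,\varepsilon]^V:\ h=\varepsilon\text{ on }U,\ \ h=0\text{ on }W\}.$$

If $h\in B$ and a line is saturated from $i$ to $j$, then $h_i=0$ or $h_j=\varepsilon$, so adding $h$ to $\theta$ does not increase $\theta_i-\theta_j$. The other lines have slack. Thus, for small $\varepsilon$, the vector $\theta+h$ is stable for every $h\in B$. The change in the injection at bus $i$ is

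$$d_i(h)=\sum_j b_{ij}\bigl[\sin(\theta_i-\theta_j+h_i-h_j)-\sin(\theta_i-\theta_j)\bigr].$$

The sine is strictly increasing on $[-\pi/2,\pi/2]$, so for each line the bracket has the sign of $h_i-h_j$. Therefore

$$h_i=0\ \Longrightarrow\ d_i(h)\le0, \tag{3.1}$$

$$h_i=\varepsilon\ \Longrightarrow\ d_i(h)\ge0,\ \text{ with equality only if } h_j=\varepsilon \text{ for all neighbors } j \text{ of } i. \tag{3.2}$$

Now choose $h\in B$ to minimize

$$\Phi(h)=-\sum_{\text{lines }\{i,j\}}b_{ij}\cos(\theta_i-\theta_j+h_i-h_j)-\sum_i p_i(\theta)h_i ,$$

and note that $\partial\Phi/\partial h_i=d_i$. Let $i\notin U\cup W$. If $d_i(h)>0$, then $h_i>0$ by (3.1), and lowering $h_i$ slightly reduces $\Phi$. If $d_i(h)<0$, then $h_i<\varepsilon$ by (3.2), and raising $h_i$ slightly reduces $\Phi$. Hence $d_i(h)=0$.

So passing from $\theta$ to $\theta+h$ changes injections only on $U\cup W$. By (3.1) and (3.2), these can move only toward their nominal values $P_i$, and for small $\varepsilon$ they do not reach them. Thus $\theta+h$ is feasible, and

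$$s(\theta+h)=s(\theta)-\sum_{i\in U}d_i(h).$$

Each term of the sum is nonnegative, so for small $\varepsilon$, local optimality forces $d_i(h)=0$ on $U$ as well.

Put $V_1=\{i:h_i=\varepsilon\}$. This set contains $U$ and avoids $W$, so $d_i(h)=0$ at each of its buses. By (3.2), no line leaves $V_1$. This gives (b) and $T(V_1)=0$. ∎

*Remark.* Constraint (3.7) of [12], as printed, keeps the angle limits on removed lines too. The same proof applies under that convention if removed lines are included in the case distinction. The saturated line in (b) may then be a removed one.

## 4. Reduction to the network inhibition problem

### 4.1. The flow network

Replace each line by two opposite arcs of capacity $b_{ij}$. Add a source with an arc of capacity $P_i$ to each generator, and a terminal with an arc of capacity $-P_i$ from each load. Let $G$ be the total nominal generation, and write the value of a maximum flow as $G-\kappa(C)$. The network inhibition problem [11], in the form used in [12], is

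$$\min\ |C|\quad\text{s.t.}\quad\kappa(C)\ge S. \tag{4.1}$$

Let $c(X)=\sum_{i\in X,\,j\notin X}b_{ij}$. The cut whose source side contains exactly the buses of $X$ has capacity $G-P(X)+c(X)$. The maximum value of a flow equals the minimum capacity of a cut separating the source from the terminal [7], so

$$\kappa(C)=\max_{X\subseteq V}\bigl(P(X)-c(X)\bigr). \tag{4.2}$$

Thus the constraint in (4.1) is the partition condition [12, (5.11)].

### 4.2. The approximation

**Corollary 4.1.** *For every $C$ we have $\kappa(C)\le\sigma(C)$, so every feasible solution of (4.1) is feasible for (2.3). If $\sigma(C)>0$ and $V_1,V_2$ are given by Theorem 3.1 at a global minimizer, then*

$$0\le\sigma(C)-\kappa(C)\le c(V_1)-T(V_1).$$

*In particular, $\sigma(C)=\kappa(C)$ if all lines between the regions are saturated from $V_1$ to $V_2$. This is the case whenever at most one line joins them.*

*Proof.* For feasible $\theta$, the difference $P_i-p_i(\theta)$ is nonnegative at generators and nonpositive at loads. Hence, for every $X$,

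$$P(X)-c(X)\le P(X)-T(X)=\sum_{i\in X}\bigl(P_i-p_i(\theta)\bigr)\le s(\theta).$$

By (4.2), $\kappa(C)\le\sigma(C)$. For the upper bound, subtract $\kappa(C)\ge P(V_1)-c(V_1)$ from $\sigma(C)=P(V_1)-T(V_1)$. The last sentence of the corollary follows from Theorem 3.1(b). ∎

The close agreement between $\kappa$ and $\sigma$ reported in [12] is an experimental finding, and it does not hold for every network. For example, join a generator with $P_i=1$ to a load with $P_j=-1$ by a line of admittance $\delta$. Join them also by a path of $k$ lines of admittance $1$ through buses with zero injection. Then $\kappa=0$. At a feasible point, however, the $k$ angle differences along the path are equal and sum to at most $\pi/2$, so $\sigma\ge1-\delta-\pi/(2k)$.

## 5. Comparison with the KKT analysis

### 5.1. Points that have multipliers

The analysis in [12] also covers KKT points that are not local optima. For completeness we record that statement, with a condensed form of its authors' argument.

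After the multipliers for the injection bounds are eliminated, the KKT conditions at a feasible $\theta$ ask for numbers $\lambda_i$ and $\mu_{ij}\ge0$, with $\mu_{ij}=0$ unless a line is saturated from $i$ to $j$, such that

$$
\begin{aligned}
&\text{at generators:} &&\lambda_i\le-1\ \text{ if } p_i<P_i, &&\lambda_i\ge-1\ \text{ if } p_i>0,\\
&\text{at loads:} &&\lambda_i\ge0\ \text{ if } p_i>P_i, &&\lambda_i\le0\ \text{ if } p_i<0,
\end{aligned}
\tag{5.1}
$$

$$\sum_j\bigl[b_{ij}\cos(\theta_i-\theta_j)(\lambda_i-\lambda_j)+\mu_{ij}-\mu_{ji}\bigr]=0\qquad\text{for all } i. \tag{5.2}$$

**Proposition 5.1** (Pinar et al. [12, section 5.1]). *At a KKT point with $s(\theta)>0$, the sets $V_1=\{i:\lambda_i<0\}$ and $V_2=V\setminus V_1$ satisfy Theorem 3.1(a). Either some line is saturated from $V_1$ to $V_2$, or every line between them is saturated in some direction. The latter holds if $\mu=0$.*

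*Proof.* Statement (a) is contained in (5.1). Summing (5.2) over $V_1$ gives

$$\sum_{i\in V_1,\,j\in V_2}\mu_{ij}=\sum_{i\in V_1,\,j\in V_2}\bigl[\mu_{ji}+b_{ij}\cos(\theta_i-\theta_j)(\lambda_j-\lambda_i)\bigr].$$

All terms on the right are nonnegative, and an unsaturated line contributes a positive one. In that case some $\mu_{ij}$ on the left is positive. ∎

The KKT conditions alone do not give the direction asserted in Theorem 3.1(b). Take the path $1,2,3,4$ with admittances $2,1,2$ and $P=(1,-1,1,-1)$, and send one unit from bus 1 to bus 4. This is a KKT point, with $\lambda=(0,0,-1,-1)$ and $\mu=0$. Its only saturated line runs from the curtailed load 2 to the curtailed generator 3, so no partition satisfies both (a) and (b).

### 5.2. An optimum without multipliers

Conversely, an optimum need not be a KKT point, contrary to the assertion in [12, section 4.1]. The regions of Theorem 3.1 therefore cannot always be defined by multipliers.

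**Proposition 5.2.** *There is a connected seven-bus instance of (2.2) with a global minimizer $\theta^*$ that has $s(\theta^*)>0$ and is not a KKT point.*

*Proof.* Take the admittances

$$b_{15}=b_{24}=2,\qquad b_{25}=b_{35}=b_{23}=1,\qquad b_{16}=b_{67}=b_{37}=12,$$

and the following data.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $P_i$ | $13$ | $1$ | $-13$ | $-1$ | $0$ | $0$ | $0$ |
| $\theta_i^*$ | $\pi/2$ | $-\pi/2$ | $-\pi/2$ | $-2\pi/3$ | $0$ | $\pi/6$ | $-\pi/6$ |
| $p_i(\theta^*)$ | $2+6\sqrt3$ | $0$ | $-1-6\sqrt3$ | $-1$ | $0$ | $0$ | $0$ |

The point $\theta^*$ is feasible and serves a total load of $2+6\sqrt3<14$.

To see that it is optimal, let $\theta$ be feasible and normalize $\theta_5=0$. Write $\theta_1=\pi/2-\alpha$, $\theta_2=-\pi/2+\beta$, and $\theta_3=-\pi/2+\gamma$. By stability, $\alpha,\beta,\gamma\in[0,\pi]$. The equation $p_5=0$ gives

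$$2\cos\alpha=\cos\beta+\cos\gamma\le\cos\beta+1=2\cos^2(\beta/2)\le2\cos(\beta/2),$$

so $\beta\le2\alpha$. Since $p_6=p_7=0$, the three angle differences on the path $1,6,7,3$ all equal $(\pi-\alpha-\gamma)/3$. This number lies in $[-\pi/3,\pi/3]$, where the sine has slope at least $1/2$. The path therefore carries at most $6\sqrt3-2(\alpha+\gamma)$. Using $\sin(\beta-\gamma)\le\beta+\gamma\le2(\alpha+\gamma)$, we find that the load served is

$$-p_4-p_3\le1+\cos\gamma+\sin(\beta-\gamma)+6\sqrt3-2(\alpha+\gamma)\le2+6\sqrt3 .$$

Finally, suppose that multipliers exist at $\theta^*$. Adding (5.2) for buses 2 and 4 gives $\lambda_2-\lambda_3=\mu_{52}\ge0$. But (5.1) requires $\lambda_2\le-1$ and $\lambda_3\ge0$, a contradiction. ∎

## 6. Conclusions and future work

In a lossless grid with fixed voltages, the two-region structure of optimal load shedding follows from a single perturbation of the phase angles. The argument holds at every local optimum with positive shedding, whether or not multipliers exist.

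Two questions raised in [12] are not addressed here. The first is whether a similar structure survives when reactive power and variable voltages are included, in which case the sign rules (3.1) and (3.2) are no longer available. The second is how to bound the flow between the regions more tightly. By Corollary 4.1, any upper bound on the unused capacity $c(V_1)-T(V_1)$ for a class of grids would bound the error in the severity estimated by network inhibition on that class.
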